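# Stochastic Network Design on Square Grids: A Computational Transition at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic network design on the $n$-vertex square grid. A planner spends a budget on repairs that raise edge probabilities, in order to maximize the expected habitat-weighted number of connected pairs. Suppose that each edge has a bounded number of possible repairs, and that all probabilities, before and after repair, lie in a fixed interval $[a,b]$. We show that approximability changes abruptly at the percolation threshold $1/2$. If $b<1/2$ or $a>1/2$, there is a deterministic approximation scheme that runs in near-linear time for every fixed accuracy. If $a<1/2<b$ and repairs may affect the two directions of an edge differently, no polynomial-time algorithm achieves ratio $n^{1-\epsilon}$ unless P = NP, although doing nothing achieves ratio $n$. With symmetric probabilities and one repair per edge, the case $a<1/2<b$ still has no $(2-\epsilon)$-approximation unless NP has quasi-polynomial-time algorithms. Intervals with an endpoint equal to $1/2$ remain open.

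## 1 Introduction

In *stochastic network design*, each edge of a network is present independently with some probability, and a planner can pay to raise these probabilities. The model covers influence maximization [1], the purchase of land to help a species spread [2], and the removal of barriers from rivers [3, 4]. On general graphs it inherits the $1-1/e$ approximation barrier of influence maximization. Even the two-terminal case has no polynomial-time approximation scheme (PTAS) unless P = NP [5].

Wu, Sheldon, and Zilberstein therefore looked for classes of networks on which near-optimal plans can be found efficiently. Their *rounded dynamic programming* (RDP) gives fully polynomial approximation schemes for directed trees [3] and for bidirected trees with factored rewards [4]. The latter paper ends by proposing to move beyond trees. The natural next case is a two-dimensional landscape, usually represented as a grid. There are grounds for optimism: many planar problems have a PTAS [6, 7], and connection probabilities can be approximated efficiently in every graph [8].

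We show that the answer depends on the range $[a,b]$ of the edge probabilities, and that the dividing point is the percolation threshold of the grid. Assume factored rewards and a bounded number of repairs per edge. If $[a,b]$ lies strictly on one side of $1/2$, a $(1-\epsilon)$-optimal plan can be found in time $2^{O(1/\epsilon^2)}\,n\,\mathrm{polylog}\,n$. If $1/2$ is interior to the interval, then in the bidirected model of [4] no $n^{1-\epsilon}$-approximation exists unless P = NP. Thus the ranges $[0,0.49]$ and $[0.51,1]$ admit approximation schemes, while on $[0.49,0.51]$ no efficient algorithm has a guarantee substantially better than doing nothing. Under a stronger complexity assumption, the PTAS also disappears at the same threshold for undirected grids with one repair per edge.

To our knowledge, no approximation scheme was known for this objective on grids, and no polynomial-factor hardness was known on planar networks. Percolation has long been used to describe habitat fragmentation [9]. Kolumbus and Solomon [10] observed that careful optimization of seed sets pays off mainly near the critical point. The closest rigorous analogue that we know concerns counting, where the tractability of the hard-core model changes at its uniqueness threshold [11, 12]. Hamonic [13] studies landscape design for the ecological connectivity index based on the most probable path. That index agrees with our objective on trees, but not on grids.

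Section 3 describes the algorithm. It uses the shifting technique [6, 7] to replace the grid by a star of small blocks, and then applies the recurrence of [4]. Section 4 states the main theorems and analyzes the algorithm. Section 5 encodes NP-complete problems in the reliability of planar networks. Section 6 shows that any two probabilities on opposite sides of $1/2$ suffice to simulate these networks on a grid.

## 2 Problem Definition

We use the model of [4], with the tree replaced by the $L\times L$ grid on $n=L^2$ vertices. An edge $\{u,v\}$ consists of two arcs with *passabilities* $p_{uv}$ and $p_{vu}$. It has a free default action and possibly some repair actions. Each repair has a non-negative cost and raises one or both passabilities. A policy $\pi$ selects one action per edge, after which each arc is independently *open* with its passability.

Write $s\leadsto t$ if an open directed path leads from $s$ to $t$; in particular $s\leadsto s$. Each vertex has habitat $h_v\ge0$, and the expected reward is

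$$z(\pi)=\sum_{s,t}h_sh_t\Pr\nolimits_\pi(s\leadsto t).$$

The goal is to maximize $z(\pi)$ subject to $\mathrm{cost}(\pi)\le B$. Let $OPT$ be the maximum. With $H=\sum_vh_v$, every policy satisfies

$$H^2/n\le\sum_vh_v^2\le z(\pi)\le H^2, \tag{1}$$

so doing nothing is an $n$-approximation.

**Assumption 1.** *All passabilities, under all actions, lie in a fixed interval $[a,b]$. The number of actions per edge is bounded by a constant.*

We call this problem $\mathrm{Grid}[a,b]$. Unspecified positive constants $c,C$, and those in $O(\cdot)$, may depend on the constants of Assumption 1. Distances are in the sup-norm. The algorithm's running time counts arithmetic operations.

**Percolation Tools** The following observation is classical [14, 15].

**Lemma 1.** *Suppose that distinct edges of a finite multigraph are independent, while the two arcs of an edge may be dependent. The probability that one given vertex set reaches another depends only on the passabilities.*

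*Proof.* Explore from the first set, examining an arc only when its tail has been reached and its head has not. At most one arc of each edge is examined. $\square$

We may therefore give each edge one uniform variable $U_e\in[0,1]$ and declare $(u,v)$ open when $U_e\le p_{uv}$. Call the edge *$p$-open* if $U_e\le p$, and *$p$-closed* otherwise. Under every policy, an $a$-open edge is open in both directions, and every open arc lies on a $b$-open edge.

We use Kesten's theorem [16] and its standard consequence by planar duality [17, Chapter 11]. A dual edge is called closed when the edge it crosses is closed.

- **(P1)** For $p<1/2$, a given vertex is joined to distance $r$ by a $p$-open path with probability at most $e^{-cr}$. For $p>1/2$, the same holds for $p$-closed dual paths.
- **(P2)** For $p>1/2$, a rectangle with sides $w\le w'$ has both a horizontal and a vertical $p$-open crossing with probability at least $1-Cw'e^{-cw}$. For $p<1/2$, the same holds for $p$-closed dual crossings.

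We also use Harris's inequality, which says that increasing events are positively correlated [17].

## 3 Rounded Dynamic Programming on Grids

Call the problem *subcritical* if $b<1/2$ and *supercritical* if $a>1/2$. Set $\ell=\lceil C/\epsilon\rceil$ for a large constant $C$. If $L<\ell$, we solve the instance by enumeration.

**Reducing the Grid to a Star** For $\theta\in\{0,\dots,\ell-1\}$, the *seam* is the set of lattice points with a coordinate congruent to $\theta$ modulo $\ell$. Let $d_s$ be the distance in $\mathbb Z^2$ from $s$ to the seam. Put $w_s=h_s^2$ in the subcritical case and $w_s=h_s$ in the supercritical case. For uniform $\theta$ we have $\Pr(d_s=j)\le4/\ell$. By trying all shifts, we can thus find one with

$$\sum_s\frac{w_s}{(1+d_s)^2}\le\frac7\ell\sum_sw_s. \tag{2}$$

The components left after removing the seam are the *blocks*. We modify the grid as follows.

- In the subcritical case, delete every edge that touches the seam. The *pieces* are the blocks and the individual seam vertices.
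- In the supercritical case, contract the seam to one *hub* that carries its total habitat. The pieces are the hub and the blocks, each block with its edges to the hub.

Edges that disappear receive their default actions. Let $\tilde z(\pi)$ be the expected reward in the modified network.

**Combining the Pieces** As in [4], a policy gives each piece $P$ a tuple $(\nu,\mu,z)$, computed in the modified network:

$$\nu=\sum_{t\in P}h_t\Pr(\text{hub}\leadsto t),\qquad \mu=\sum_{s\in P}h_s\Pr(s\leadsto\text{hub}),\qquad z=\sum_{s,t\in P}h_sh_t\Pr(s\leadsto t).$$

In the subcritical case we set $\nu=\mu=0$. Different pieces are independent and communicate only through the hub. Hence the tuple of a disjoint union is

$$(\nu+\nu',\ \ \mu+\mu',\ \ z+z'+\mu\nu'+\mu'\nu). \tag{3}$$

Scale the habitats so that $\max_vh_v=1$, and place the pieces at the leaves of a balanced binary tree. At each leaf, enumerate all subpolicies, compute their tuples exactly, and replace coordinates smaller than $\tau=\epsilon/n^2$ by zero. At an internal node, combine every pair of child tuples using (3).

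At every node, round positive coordinates down to powers of $1+\xi$, where $\xi=\epsilon/\lceil\log_2n\rceil$, and keep a cheapest subpolicy for each rounded tuple. At the root, return an affordable policy with the largest third coordinate.

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 1.** *Fix $0\le a\le b\le1$.*

*(i) If $b<1/2$ or $a>1/2$, then for every $\epsilon\in(0,1)$ a deterministic algorithm finds a policy for $\mathrm{Grid}[a,b]$ with value at least $(1-\epsilon)OPT$ in time $2^{O(1/\epsilon^2)}\,n\,\mathrm{polylog}\,n$.*

*(ii) If $a<1/2<b$, then for every $\epsilon>0$ there is no polynomial-time $n^{1-\epsilon}$-approximation for $\mathrm{Grid}[a,b]$ unless $\mathrm P=\mathrm{NP}$. This holds with $h\equiv1$, only two passability values, and at most two unit-cost repairs per edge, each improving one direction.*

The transition persists without direction-dependent repairs.

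**Theorem 2.** *Fix $a<1/2<b$ and $\epsilon>0$. Restrict $\mathrm{Grid}[a,b]$ to instances with $h\equiv1$, at most one repair per edge, and $p_{uv}=p_{vu}$ under every action. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^2n)})$:*

*(i) there is no polynomial-time $(2-\epsilon)$-approximation;*

*(ii) there is no polynomial-time $n^{1-\epsilon}$-approximation when $z$ is replaced by the expected number of vertices reached from one given source.*

We prove Theorem 1(i) here and the remaining statements in Section 6.

**Approximation Guarantee** In the supercritical case, the hub stands in for a giant cluster that is available under every policy.

**Lemma 2.** *Let $a>1/2$. For every vertex $s$ and $1\le R\le L$, there is an increasing event $E_R(s)$ of the $a$-open edges, with probability at least $1-Ce^{-cR}$, on which the following holds. A unique $a$-open cluster crosses the grid in both directions, and it meets every grid path from $s$ to distance $R$.*

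*Proof.* Let $Q_j$ be the rectangle of grid vertices within distance $j$ of $s$. Thus $Q_L$ is the whole grid. Let $E_R(s)$ require $a$-open crossings in both directions of:

- $Q_j$, for $R\le j\le L$;
- the rectangle with the columns of $Q_{j+1}$ and the rows of $Q_j$, for $R\le j<L$;
- each half of $Q_R$, cut off by the row or column of $s$, that extends a distance $R$ from that line.

The rectangles at scale $j$ have sides between $j$ and $2j+3$. The probability bound follows by summing (P2).

On this event, all $a$-open crossings of $Q_j$ lie in one cluster, because horizontal and vertical crossings intersect. The second family of rectangles shows that this cluster is the same for $j$ and $j+1$. A path from $s$ to distance $R$ crosses one of the halves. It therefore meets the perpendicular crossing of that half, which is also a crossing of $Q_R$. $\square$

**Lemma 3.** *In both cases, $|\tilde z(\pi)-z(\pi)|\le(C/\ell)\,z(\pi)$ for every policy $\pi$.*

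*Proof.* Suppose that $b<1/2$. Then $\tilde z\le z$. If the deletion destroys a connection from $s$ to $t$, then one $b$-open cluster contains $s$, $t$ and a seam vertex. By (P1), this has probability at most $\exp(-c\max\{|s-t|,d_s,d_t\})$. Using $h_sh_t\le(h_s^2+h_t^2)/2$ and symmetry, we obtain

$$z-\tilde z\le\sum_sh_s^2e^{-cd_s/2}\sum_te^{-c|s-t|/2}\le C\sum_s\frac{h_s^2}{(1+d_s)^2}.$$

The claim follows from (1) and (2).

Suppose that $a>1/2$. Then $\tilde z\ge z$. If the contraction creates a connection from $s$ to $t$, then in the original grid $s$ reaches the seam and the seam reaches $t$. On $E_{d_s}(s)\cap E_{d_t}(t)$, both paths meet the same $a$-open cluster, so $s$ already reaches $t$. A new connection therefore has probability at most $C(e^{-cd_s}+e^{-cd_t})$. This bound is trivial when a distance is zero. By (2), $\tilde z-z\le CH^2/\ell$.

It remains to show that $z\ge cH^2$. Choose a constant $R_0$ with $\Pr(E_{R_0}(s))\ge3/4$ for all $s$. We may assume that $L\ge\ell>2R_0$. Fix paths of length $R_0$ leading from $s$ and from $t$ to distance $R_0$. If both are $a$-open and $E_{R_0}(s)\cap E_{R_0}(t)$ holds, then $s\leadsto t$. By Harris's inequality, $\Pr(s\leadsto t)\ge a^{2R_0}/2$. $\square$

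Next consider the rounding. We have $\tilde z=\sum_Pz_P+\sum_{P\ne P'}\mu_P\nu_{P'}\ge1$, and both $\sum_P\mu_P$ and $\sum_P\nu_P$ are at most $n$. Zeroing the small coordinates thus loses at most $n\tau+2n^2\tau\le3\epsilon$. By induction on (3), rounding up to height $j$ loses a factor of at most $(1+\xi)^{j+1}$ in $\nu$ and $\mu$, and $(1+\xi)^{2j+2}$ in $z$.

Together with Lemma 3, this shows that the rounded value of every policy is $(1\pm O(\epsilon))z(\pi)$. The algorithm maximizes the rounded value exactly, since a node's rounded tuple depends only on those of its children. Rescaling $\epsilon$ gives the guarantee.

**Runtime Analysis** A piece has $O(\ell^2)$ edges, so enumerating its subpolicies and outcomes takes time $2^{O(\ell^2)}$. Positive coordinates lie between $c\tau^2$ and $n^2$, so each has $O(\xi^{-1}\log(n/\epsilon))$ rounded values. Each of the $O(n)$ internal nodes takes time polynomial in this number. This proves Theorem 1(i). $\square$

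## 5 Hardness in Planar Networks

In this section a *network* is a planar multigraph with independent edges and terminals $s,t$ on its outer face. Series and parallel composition preserve this class. A *fixed* edge has the same passability in both directions, and is *sure* if that passability is 1.

The other edges are *switches*, of one of two kinds. Their parameters $q_0,q_1$ satisfy $q_1-q_0\ge c_0$ for a constant $c_0>0$.

- A *one-way switch* has passability $q_1$ in a chosen direction and $q_0$ in the other.
- A *two-way switch* has a cost. Its passability in both directions is $q_1$ if it is bought, and $q_0$ otherwise.

A *setting* makes a choice at every switch. A *$\zeta$-perturbation* changes each passability by at most $\zeta$. The size $m$ of the instance being reduced is always assumed to be sufficiently large.

**Lemma 4.** *Given a planar graph $\Gamma$ on $m$ vertices and $k\le m$, one can construct in polynomial time a network with one-way switches such that, for some $\zeta=m^{-O(1)}$, every $\zeta$-perturbation satisfies the following.*

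*(a) If $\Gamma$ has an independent set of size $k$, some setting has $\Pr(s\leadsto t)\ge1-e^{-m}$.*

*(b) From any setting with $\Pr(s\leadsto t)>e^{-m}$ or $\Pr(t\leadsto s)>e^{-m}$, such a set can be computed in polynomial time.*

Planar independent set is NP-complete [18]. For two-way switches we use *all-or-nothing flow*, which asks for a flow of prescribed value in which every arc is empty or full. It is NP-complete on planar graphs with polynomially bounded integer capacities [19, Lemma 1].

**Lemma 5.** *Given a planar all-or-nothing flow instance of size $m$, written in unary, one can construct in time $m^{O(\log m)}$ a network with two-way switches and a budget such that, for some $\zeta=m^{-O(1)}$, every $\zeta$-perturbation satisfies the following.*

*(a) If the instance has a solution, some affordable setting has $\Pr(s\leadsto t)\ge1-3/m$.*

*(b) From any affordable setting with $\Pr(s\leadsto t)>e^{-m}$, a solution can be computed in time polynomial in the size of the network.*

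The proof of Lemma 5 appears in the supplementary material.

**Spines** Both constructions are built around a *spine*, a path from $s$ to $t$ along the horizontal axis. Its edges are sure, except for *breaks* $e$ that fail with small probabilities $\delta_e$. Let $f_e$ be the probability that $s\not\leadsto t$, given that $e$ is the only failed break. Separating the cases of zero, one and several failures gives

$$\Big|\Pr(s\not\leadsto t)-\sum_e\delta_ef_e\Big|\le\Big(\sum_e\delta_e\Big)^2. \tag{4}$$

We also use a standard drawing [20]. Every planar graph can be drawn without crossings, in polynomial time, with its vertices on the axis and each edge a chain of $O(1)$ semicircles that alternate above and below the axis.

*Proof of Lemma 4.* We may assume that $\Gamma$ has no isolated vertices. We first make the failure probability encode a quadratic penalty function for independent sets, of the kind used by Barahona for planar spin glasses [21]. We then amplify the resulting gap.

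*Construction.* Draw $\Gamma$ as above. At each vertex $v$, move the ends of the lower semicircles to distinct points just right of $v$, and continue them to $v$ by small nested upper semicircles. All edges now leave $v$ upward. Add a small lower semicircle from $v$ to a new point just to its left.

Thicken each semicircle into a *ribbon* that meets the axis in two intervals, its *feet*. The added semicircles give *vertex ribbons*, and the others give *edge ribbons*. Where an edge crosses the axis, the two feet coincide. At $v$, the feet of the edge ribbons are disjoint subintervals of one foot of the vertex ribbon. Call this its *main* foot, and the other its *private* foot.

The corners of the ribbons are the interior vertices of the spine. Every foot of an edge ribbon is a break of weight $w_e=1$, with coinciding feet giving a single break. The private foot at $v$ is a break of weight $w_e=\deg(v)-\rho$, where $\rho\in(0,1)$ is defined below. All other spine edges are sure.

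Let $N$ be the number of ribbons and $\alpha=1/(4N)$. In a ribbon with corners $x_1<x_2<x_3<x_4$, place a vertex $u$ joined to $x_1,x_4$ and a vertex $u'$ joined to $x_2,x_3$. These four edges are fixed, with passability $\alpha$. Join $u$ and $u'$ by a one-way switch. The resulting network is planar.

*One failed break.* Suppose that only $e$ fails. Each of the two remaining parts of the spine acts as a single vertex, and the ribbons provide independent ways to pass from the left part to the right part. If $e$ is in a ribbon's left foot, that ribbon succeeds with probability

$$\beta(p_{uu'}),\qquad\text{where}\quad\beta(q)=\alpha\big(\alpha+(1-\alpha)(2\alpha-\alpha^2)q\big).$$

If $e$ is in its right foot, the probability is $\beta(p_{u'u})$. If $e$ lies between the feet, the probability does not depend on the setting, since $u$ and $u'$ are then interchangeable. In all other cases it is zero. Each of these probabilities is at most $4\alpha^2$.

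A setting thus *protects* exactly one foot of each ribbon, namely the foot that receives $\beta(q_1)$. Let $y_\phi$ indicate that foot $\phi$ is protected. Define $\rho$ by $1-\beta(q_1)=(1-\rho)(1-\beta(q_0))$, so that $\rho=\Theta(\alpha^2)$. Then

$$f_e=g_e\prod_{\phi\ni e}(1-\rho y_\phi),$$

where $g_e\in[1/2,1]$ is computable in polynomial time and does not depend on the setting.

Set $\delta_e=\delta w_e/g_e$, for a small $\delta$ chosen below. Call $v$ *selected* if its main foot is protected. Call a break a *conflict* if it lies in two protected feet. Put

$$\Phi=\#\text{conflicts}-\#\text{selected vertices}.$$

Expand $\sum_ew_e\prod_{\phi\ni e}(1-\rho y_\phi)$. The quadratic terms contribute $\rho^2$ per conflict. The linear terms of an edge ribbon sum to the constant $-\rho$. If $y$ indicates that $v$ is selected, the linear terms of its vertex ribbon sum to

$$-\rho\big(\deg(v)\,y+(\deg(v)-\rho)(1-y)\big)=\text{constant}-\rho^2y.$$

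Hence, for a computable constant $c_*$,

$$\sum_e\delta_ef_e=\delta(c_*+\rho^2\Phi). \tag{5}$$

*Independent sets.* Given an independent set $I$, select exactly its vertices. For each edge of $\Gamma$, choose an unselected endpoint, and let every ribbon of that edge protect the foot nearer to this endpoint along the edge. There are no conflicts, so $\Phi=-|I|$.

Conversely, suppose that both ends of an edge with $j$ ribbons are selected. The edge has $j+1$ breaks, and $j+2$ protected feet each contain one of them. So it has a conflict. Removing one endpoint of each such edge from the selected set leaves an independent set of size at least $-\Phi$.

Choose an inverse-polynomial $\delta$ so small that the error in (4) is at most $\gamma=\delta\rho^2/4$, and that

$$v_*=1-\delta\big(c_*+\rho^2(\tfrac12-k)\big)$$

lies in $[0.9,1.1]$. By (5), $\Pr(s\leadsto t)\ge v_*+\gamma$ when $\Phi\le-k$, and $\Pr(s\leadsto t)\le v_*-\gamma$ otherwise.

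*Amplification.* We use Moore–Shannon amplification [22] in Valiant's form [23]. Let $x_*=(\sqrt5-1)/2$. Add a fixed edge of passability $x_*/v_*$ in series, and call the result the *base network*. For a sufficiently small inverse-polynomial $\zeta$, the two cases give probabilities at least $x_*+\gamma/4$ and at most $x_*-\gamma/4$ in every $\zeta$-perturbation. This tolerance also allows irrational parameters to be rounded.

Two series pairs of copies, placed in parallel, transform a success probability $x$ into $\varphi(x)=1-(1-x^2)^2$. On $(0,1)$, the sign of $\varphi(x)-x$ is that of $x-x_*$. Moreover,

$$\varphi'(x_*)>1,\qquad\varphi(x)\le2x^2,\qquad1-\varphi(1-x)\le4x^2.$$

So $O(\log m)$ iterations move the two bounds beyond $1-e^{-m}$ and $e^{-m}$, using polynomially many copies. Giving all copies the same good setting proves (a).

By monotonicity, $\Pr(s\leadsto t)>e^{-m}$ forces some base copy to have $\Phi\le-k$, and we can read an independent set from that copy. For $t\leadsto s$, first reverse every arc, which reverses every switch. This proves (b). $\square$

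## 6 Hardness on the Grid

By shrinking the interval, we may assume that $a$ and $b$ are rational and that $0<a<1/2<b<1$. No grid edge is now sure or absent. We must build both reliable wires and reliable insulation from unreliable edges.

**Land and Water** Put $K=3m$. Divide the grid into $K\times K$ *tiles*, each labeled *land* or *water*. An edge has passability $b$ if both its ends are in land tiles, and $a$ otherwise. A *region* is a component of land tiles under adjacency along sides. A *window* is a $2\times2$ array of tiles. A *contact* is a window with land on one diagonal and water on the other.

Our contacts will be pairwise disjoint, with land at the southwest and northeast. We will alter passabilities only within a constant distance of their centers.

The middle third of a tile's rows and the middle third of its columns are its two *bands*. The alterations do not touch the bands. The *anchor* of a land tile is the set of vertices on open paths that cross one of its bands lengthwise, staying inside that band.

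**Lemma 6.** *There is an event $\mathcal F$, with probability at least $1-ne^{-\sqrt m}$, on which:*

*(a) all anchors are nonempty, and all anchor vertices of one region reach one another;*

*(b) every open path with no interior vertex in an anchor lies inside one window.*

*Proof.* Consider two tiles that share a side, and the band running through both. A *fence* for this pair consists of a lengthwise crossing of the band in each tile. It uses an open path in a land tile and a closed dual path in a water tile. The two crossings must join at the common side, as follows:

- two open paths are joined by an open edge;
- two dual paths have a common endpoint;
- an open path and a dual path end at a corner and at the center of the same face, and we join them by a straight segment.

Let $r=\lceil C\log m\rceil$. By (P2), a strip of width $r$ across a tile has the required crossing with probability at least $1/2$. So one of its $r$ possible endpoints on a given side is used with probability at least $1/(2r)$. By translation, the same bound holds for a prescribed endpoint, with the crossing confined to a lane of width $2r+1$ around it.

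The crossings in the two tiles, and the joining edge if one is needed, depend on disjoint sets of edges. A lane of width $2r+3$ therefore contains a fence with probability at least $1/(8r^2)$. The band contains $\Omega(m/r)$ independent lanes. Thus the pair has no fence with probability at most $\exp(-cm/r^3)\le e^{-\sqrt m}$. Let $\mathcal F$ be the event that every adjacent pair has a fence.

On $\mathcal F$, each land tile has a horizontal and a vertical band crossing. Perpendicular crossings intersect, so its anchor is connected. Fences connect the anchors of adjacent land tiles. This proves (a).

For (b), suppose that an open path meets three consecutive rows of tiles. Then an interior part of it crosses, from bottom to top or from top to bottom, the horizontal band running along the middle row.

Consecutive horizontal fences in that row both cross the central square of their common tile. Inside this square they both meet a segment of a vertical fence. The band therefore contains a curve made of fence segments that runs across the whole grid, and the path must meet it. An open path cannot cross a closed dual edge, so it meets the curve at an anchor vertex. The same argument applies to columns, which proves (b). $\square$

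Say that a contact is *crossed* in a given direction if the anchor of one of its land tiles reaches the anchor of the other, in that direction, inside the window. Crossings of different contacts are independent.

Cut any open path at its anchor vertices. On $\mathcal F$, each part lies in a window. If its ends are anchor vertices in different regions, that window is a contact. Together with Lemma 6(a), this gives:

$$\text{On }\mathcal F,\text{ reachability between anchors is reachability between their regions through crossed contacts.} \tag{6}$$

**Controlling a Contact** We next show that one grid edge can have a constant effect on a contact, and can favor one direction over the other.

Choose coordinates so that the land tiles are $[1-K,0]^2$ and $[1,K]^2$. Let $e_0=\{(0,0),(1,0)\}$ and $\Lambda=[1-R,R]^2$. Let $S$ be the set of edges inside $\Lambda$ other than $e_0$. A *pattern* $\omega\in[0,1]^S$ assigns symmetric passabilities to these edges.

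Let $q(p,p')$ be the probability of a crossing from southwest to northeast when $e_0$ has passability $p$ rightward and $p'$ leftward. By reversing all arcs, a crossing in the other direction has probability $q(p',p)$.

**Lemma 7.** *There are constants $R$ and $c_1>0$ such that, for every large $m$, some pattern $\omega\in\{a,b\}^S$ satisfies*

$$|q(b,a)-q(a,b)|\ge c_1,\qquad q(b,b)-q(a,a)\ge c_1,\qquad c_1\le q(a,a)\le1-c_1.$$

*Proof.* We first use an inadmissible pattern $\omega^*$. It assigns 1 to the edges inside either land tile and to $\{(1,0),(1,1)\}$, and 0 to the rest of $S$. Let $\mathcal A$ be the event that, under $\omega^*$:

1. $(0,0)$ and $(1,1)$ are joined within their tiles to the respective anchors;
2. no open path in the window joins the two land tiles without using $e_0$.

We claim that $\Pr(\mathcal A)\ge3/4$ when $R$ and then $m$ are large.

Suppose that the part of $\Lambda$ in a land tile is not joined within the tile to either of its far sides. Then a $b$-closed dual path runs around that part, between the two near sides. It starts at some distance $j\ge R-1$ from the corner and has diameter at least $j-1$. By (P1), summed over $j$, this has probability at most $Ce^{-cR}$. Any path from the corner to a far side meets a lengthwise band crossing, provided that both bands have one. By (P2), they do with probability $1-o(1)$. This handles condition 1.

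A minimal path that violates condition 2 uses no edge inside a land tile. It cannot use $\{(1,0),(1,1)\}$, because $(1,0)$ has no other available edge. So it uses no edge inside $\Lambda$, and it is $a$-open. It starts at $(-j,0)$ or $(0,-j)$ for some $j\ge R$, and travels distance at least $j$. By (P1), this also has probability at most $Ce^{-cR}$. The claim follows.

Let $\Delta(\omega)=q(b,a)-q(a,b)$. Conditional on all edges other than $e_0$, the corresponding difference has absolute value at most $b-a$. Under $\omega^*$, it equals $b-a$ on $\mathcal A$. Hence $\Delta(\omega^*)\ge(b-a)/2$.

The function $\Delta$ is affine in each coordinate of $\omega$. Any affine function $f$ satisfies

$$|f(x)|\le\frac2{b-a}\max\{|f(a)|,|f(b)|\}\qquad(0\le x\le1).$$

Applying this one coordinate at a time gives $\omega\in\{a,b\}^S$ with $|\Delta(\omega)|\ge((b-a)/2)^{|S|+1}$. This is the first inequality. The second follows by monotonicity.

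Finally, with probability at least $\min\{a,1-b\}^{|S|+1}$, the edges of $S$ take the states prescribed by $\omega^*$ and $e_0$ is open. The same holds with $e_0$ closed. Both events are independent of $\mathcal A$. Together with $\mathcal A$, they respectively force and prevent a crossing, which gives the last pair of bounds. $\square$

**Realizing a Network** Use the pattern of Lemma 7 at every contact, with default passabilities $(a,a)$ on $e_0$. We obtain three kinds of contact:

- With no repair, it acts as a fixed edge of passability $q=q(a,a)$.
- With the repairs $(b,a)$ and $(a,b)$, it acts as a one-way switch.
- With the repair $(b,b)$, it acts as a two-way switch.

Other fixed edges are approximated by a standard series-parallel expansion. To realize $p\le q$, put a contact in series with a network for $p/q$. To realize $p>q$, put a contact in parallel with a network for $(p-q)/(1-q)$. Each step multiplies the error by at most $1-c_1$, so $O(\log(1/\zeta))$ contacts give error at most $\zeta/2$.

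To lay out the resulting network, subdivide with sure edges to remove parallel edges, and take a visibility representation [24]. This represents vertices by disjoint horizontal bars and edges by disjoint vertical segments, on a polynomial-size grid, with $s$ at the bottom and $t$ at the top. Scale it by a large constant, lengthen the bars slightly, and draw it with land tiles. For each edge that is not sure, shift the upper half of its segment one tile to the right. This creates exactly one contact for that edge.

The layout, with a margin of water, fits in $D\times D$ tiles, where $D$ is polynomial in the size of the network. By (6) and Lemma 1, it simulates a $\zeta$-perturbation of the network on $\mathcal F$.

We do not need to compute $\omega$ or the numbers $q(\cdot,\cdot)$. There are constantly many patterns, and polynomially many guesses for these four numbers at precision $\zeta^2$. We try every guess whose switch parameters differ by at least $c_0=c_1/2$, run the supposed approximation algorithm, and check the solutions decoded from its output. Since every solution is checked, it suffices to show that a solvable instance yields a solution for a correct guess.

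**Proof of Theorem 1(ii).** Realize the network of Lemma 4, so that $D=m^{O(1)}$. Put $M=(DK)^{\lceil3/\epsilon\rceil}$ and arrange $M^2$ copies in an $M\times M$ array. Order them row by row, in alternating directions. Join $t$ of each copy to $s$ of the next by a land corridor in their margins, creating no new contacts. Then $n=(MDK)^2=m^{O(1)}$. Set $h\equiv1$, give every repair unit cost, and let the budget be the number of switches.

Suppose that $\Gamma$ has an independent set of size $k$, and use the setting of Lemma 4(a) in every copy. With probability at least $1/2$, $\mathcal F$ holds and every copy is traversed from $s$ to $t$. Then the anchor vertices at each terminal reach those at all later terminals. Hence

$$OPT\ge\frac{M^4}4=\frac{n^2}{4(DK)^4}.$$

Now take any policy, and give an arbitrary repair to each unrepaired switch. This cannot decrease its value. Suppose that Lemma 4(b) yields no independent set of size $k$ from any copy. Then, with probability at least $1-1/n$, $\mathcal F$ holds and no copy is traversed between its terminals in either direction.

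By Lemma 6(b) and (6), every open path then stays within distance $O(DK)$ of its start. Each vertex reaches $O((DK)^2)$ vertices, so $z(\pi)=O(n(DK)^2)$. Therefore

$$OPT/z(\pi)\ge cn/(DK)^6>n^{1-\epsilon}.$$

An $n^{1-\epsilon}$-approximation would thus solve planar independent set in polynomial time. $\square$

**Proof of Theorem 2.** Realize the network of Lemma 5 with its costs and budget, so that $D=m^{O(\log m)}$. In both parts $n=m^{O(\log m)}$, and so $n^2\Pr(\mathcal F^c)=o(1)$.

For (i), use $M\times M$ tiles, where $M\in\{DK^5,DK^5+1\}$ and $M-D$ is even. Put the layout in a central channel of $D$ rows of water tiles. Make everything else land. Join the lower land to $s$ and the upper land to $t$.

Call a vertex *far* if it is at least two tile rows from the channel. Let $X_1$ and $X_2$ count the far vertices of the lower and upper land that are joined to an anchor inside some window. By Lemma 6, on $\mathcal F$ each of the two counted sets lies in one cluster, and every other far vertex has a cluster of size $O(K^2)$. There are $O(DMK^2)$ vertices that are not far. Therefore

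$$z(\pi)=\mathbb E\big[X_1^2+X_2^2+2X_1X_2\mathbf 1_{s\leadsto t}\big]+O(nDMK^2),$$

where $s\leadsto t$ refers to the network of contacts.

By reflection, $X_1$ and $X_2$ have the same mean $\bar x$, which does not depend on the policy. Each land tile has a nonempty anchor with probability $1-o(1)$, so $\bar x\ge cM^2$. The indicators being counted are independent at distances greater than $CK$, so both variances are $O(nK^2)=o(\bar x^2)$. Also $nDMK^2\le M^4/K=o(\bar x^2)$. It follows that, uniformly over policies,

$$z(\pi)=\big(2+2\Pr(s\leadsto t)+o(1)\big)\bar x^2.$$

If the flow instance is solvable, then $OPT\ge(4-o(1))\bar x^2$. A $(2-\epsilon)$-approximate policy then has $\Pr(s\leadsto t)>e^{-m}$, and it yields a solution by Lemma 5(b).

For (ii), replace the lower land by water and take $M=(DK)^{\lceil3/\epsilon\rceil}$. Let the source be the middle vertex of a side of a land tile in the bar of $s$. By the proof of Lemma 6, it lies in the anchor with probability $\Omega(1/\log m)$. In a solvable instance, some affordable policy therefore has expected spread $\Omega(M^2/\log m)$. An affordable policy that yields no solution has expected spread $O((DK)^2)$. The ratio exceeds $n^{1-\epsilon}$.

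In either case, the approximation algorithm would solve an NP-complete problem in time $m^{O(\log m)}$. $\square$

## 7 Conclusion

On square grids with factored rewards and boundedly many repairs per edge, the percolation threshold separates two very different behaviors. When all passabilities stay a fixed distance from the threshold on one side, the landscape is well approximated by small independent blocks and at most one hub, and rounded dynamic programming applies. When they may lie on both sides, however close to $1/2$, the landscape can simulate arbitrary planar networks. The bidirected problem then has no $n^{1-\epsilon}$-approximation unless P = NP.

We have not settled intervals with $a=1/2$ or $b=1/2$. For symmetric repairs, we do not know whether the quasi-polynomial assumption can be replaced by P $\ne$ NP, or whether the pairwise objective has a constant-factor approximation. Our algorithm approximates the total reward rather than its increase over the default policy, and its dependence on $\epsilon$ would have to improve for practical use.

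## References

[1] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[2] D. Sheldon et al. Maximizing the spread of cascades using network design. *UAI*, 2010.

[3] X. Wu, D. Sheldon, and S. Zilberstein. Rounded dynamic programming for tree-structured stochastic network design. *AAAI*, 2014.

[4] X. Wu, D. Sheldon, and S. Zilberstein. Stochastic network design in bidirected trees. *NIPS*, 2014.

[5] X. Ke, A. Khan, M. Al Hasan, and R. Rezvansangsari. Reliability maximization in uncertain graphs. arXiv:1903.08587, 2019.

[6] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[7] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

[8] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

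[9] R. Gardner, B. Milne, M. Turner, and R. O'Neill. Neutral models for the analysis of broad-scale landscape pattern. *Landscape Ecology*, 1987.

[10] Y. Kolumbus and S. Solomon. Phase transition in the maximal influence problem: When do we need optimization? arXiv:1708.02142, 2017.

[11] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[12] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[13] F. Hamonic. *Algorithmes pour la conservation et la restauration des habitats et paysages écologiques*. PhD thesis, Aix-Marseille Université, 2023.

[14] M. Ball. Complexity of network reliability computations. *Networks*, 1980.

[15] C. McDiarmid. General percolation and random graphs. *Adv. Appl. Probab.*, 1981.

[16] H. Kesten. The critical probability of bond percolation on the square lattice equals 1/2. *Comm. Math. Phys.*, 1980.

[17] G. Grimmett. *Percolation*, second edition. Springer, 1999.

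[18] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.

[19] B. Jansen, L. Khazaliya, P. Kindermann, G. Liotta, F. Montecchiani, and K. Simonov. Upward and orthogonal planarity are W[1]-hard parameterized by treewidth. arXiv:2309.01264, 2023.

[20] E. Di Giacomo, W. Didimo, G. Liotta, and S. Wismath. Curve-constrained drawings of planar graphs. *Comput. Geom.*, 2005.

[21] F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 1982.

[22] E. Moore and C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.

[23] L. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.

[24] R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1986.

## Supplementary Material

**Proof of Lemma 5.** With a shared budget, a planner can abandon some copies of a gadget and overspend on others. We therefore need an amplifier that also controls transfers of budget. Throughout, $\eta$ is an inverse-polynomial power of $1/2$, chosen below. For a network and a setting, we write $f=\Pr(s\not\leadsto t)/\eta$.

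**Encoding the Flow** Draw the flow network along the axis as in Section 5. Subdivide its arcs where they cross the axis, so that each arc $i$ is one semicircle. Let $w_i$ be its capacity. Let $x_i=1$ mean "full" for a rightward arc and "empty" for a leftward arc.

Consider the $N$ gaps consisting of the intervals between consecutive vertices and one extra interval at the far left. The conservation constraints hold exactly when the net flow over each gap equals the net supply to its left. They can therefore be written as

$$X_e:=\tau_e-\sum_{i\text{ over }e}w_ix_i=0\quad\text{for every gap }e,$$

with known integers $\tau_e$. We may assume that $\tau_e\ge0$, since otherwise the instance is plainly unsolvable. The extra gap always has $X_e=0$.

Let $T=m^{O(1)}$ bound $\sum_iw_i$ and every $\tau_e$, and put $\alpha=c_0/(4T)$. Replace semicircle $i$ by a two-way switch, bought when $x_i=1$, in series with a fixed edge of passability

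$$r_i=\frac{1-e^{-\alpha w_i}}{q_1-e^{-\alpha w_i}q_0}\le\frac{\alpha w_i}{c_0}.$$

Then $1-r_iq_1=e^{-\alpha w_i}(1-r_iq_0)$. The switch costs $w_i$ times the number of gaps below it. With $B=\sum_e\tau_e$, we have $\sum_eX_e=B-\mathrm{cost}$.

Make every gap a break of the spine. Then

$$f_e=g_ee^{\alpha(X_e-\tau_e)},\qquad\text{where}\quad g_e=\prod_{i\text{ over }e}(1-r_iq_0)\ge3/4.$$

Set $\delta_e=\eta e^{\alpha\tau_e}/(Ng_e)$. Call this the *base network*, and let $\zeta$ be $\eta^2$ divided by its number of edges. By (4), every $\zeta$-perturbation satisfies

$$f=\frac1N\sum_ee^{\alpha X_e}+O(\eta). \tag{7}$$

A solution has cost $B$ and $f=1+O(\eta)$. For any other setting, some $X_e$ is a nonzero integer and another is zero. So some $X_e$ differs from the mean $\bar X=(B-\mathrm{cost})/N$ by at least $1/2$. We have $|\alpha X_e|\le1/4$, and $e^y\ge1+y+y^2/4$ for $|y|\le1/2$. Thus (7) gives

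$$\ln f\ge\frac\alpha N(B-\mathrm{cost})+\frac{\alpha^2}{32N}-O(\eta). \tag{8}$$

**An Invariant** Call a setting *useless* if no copy of the base network encodes a solution. For $j=0,\dots,d$, we construct networks with parameters $B_j$ and $\lambda_j>0$ such that $\lambda_jB_j\le2^j$ and the following hold.

- **(Y)** If the instance is solvable, some setting of cost $B_j$ has $f\le1+3^j\sqrt\eta$.
- **(N)** Every useless setting, whatever its cost, satisfies
$$\gamma_j+\lambda_j(B_j-\mathrm{cost})\le\ln f+\kappa_jf.$$

Here

$$\gamma_j=(3/2)^j\frac{\alpha^2}{64N},\qquad\kappa_j=64^j\eta^{1/4}.$$

Let $d=O(\log m)$ be the first index with $\gamma_d\ge m$. This index does not depend on $\eta$. Now choose $\eta=m^{-O(1)}$ so that $\kappa_d\le m^{-2}$. This choice ensures that

$$\sqrt\eta=o(\gamma_0),\qquad3^d\sqrt\eta=o(1),\qquad\eta^{-1/4}\ge2^{d+2}. \tag{9}$$

By (7) and (8), the base network satisfies the invariant with $B_0=B$ and $\lambda_0=\alpha/N$.

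**The Amplification Step** Put network $j$ in series with a fixed edge that fails with probability $\eta$. This edge limits the benefit of overspending. Put four copies of the result in parallel, forming a *group*. Network $j+1$ consists of $J=1/(16\eta^3)$ groups in series. Set $B_{j+1}=4JB_j$ and $\lambda_{j+1}=\lambda_j/(2J)$, so that $\lambda_{j+1}B_{j+1}=2\lambda_jB_j$.

Let $f_{i1},\dots,f_{i4}$ be the values of the four copies in group $i$. Define

$$y_{ik}=\frac{1+f_{ik}}2,\qquad Y_i=\prod_{k=1}^4y_{ik},\qquad\bar Y=\frac1J\sum_iY_i.$$

Group $i$ fails with probability $(1\pm O(\eta))\,16\eta^4Y_i$, also after perturbation. These probabilities sum to $\Sigma=(1\pm O(\eta))\,\eta\bar Y$. The value $f'$ of the new network satisfies

$$1-e^{-\Sigma}\le\eta f'\le\Sigma. \tag{10}$$

For (Y), use the good setting in every copy and write $\xi=3^j\sqrt\eta$. Then $f'\le(1+O(\eta))(1+\xi/2)^4\le1+3\xi$ by (9).

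For (N), note that $f_{ik}\le y_{ik}^2$. Since every $y_{ik}\ge1/2$, we also have $f_{ik}\le2y_{ik}\le16Y_i$. Sum (N) over all $4J$ copies, divide by $2J$, and use the concavity of the logarithm. This gives

$$2\gamma_j+\lambda_{j+1}(B_{j+1}-\mathrm{cost})\le\ln\bar Y+32\kappa_j\bar Y. \tag{11}$$

If $\bar Y\le\eta^{-1/2}$, then (10) gives $f'\ge(1-O(\sqrt\eta))\bar Y$. The right side of (11) is then at most $\ln f'+\kappa_{j+1}f'+O(\sqrt\eta)$. By (9), the last term is at most $\gamma_j/2$, and (N) follows.

If $\bar Y>\eta^{-1/2}$, then (10) gives $f'\ge\eta^{-1/2}/2$. By (9),

$$\ln f'+\kappa_{j+1}f'\ge\eta^{-1/4}/2\ge2^{d+1}\ge\gamma_{j+1}+\lambda_{j+1}B_{j+1}.$$

Since costs are non-negative, (N) holds in this case too.

**The Final Network** Put $J'=\lceil1/(m\eta)\rceil$ copies of network $d$ in series, with budget $J'B_d$. The size is $(4J)^dm^{O(1)}=m^{O(\log m)}$. By (Y) and a union bound, a solvable instance has an affordable setting that fails with probability at most $3/m$. This proves (a).

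For an affordable useless setting, let $\bar f$ be the average value of $f$ over the $J'$ copies. Averaging (N) and using concavity gives $m\le\ln\bar f+\bar f/m^2$. For large $m$, this forces $\bar f\ge m^2$. Therefore

$$\Pr(s\leadsto t)\le\exp(-J'\eta\bar f)\le e^{-m}.$$

An affordable setting with a larger success probability must encode a solution in some base copy, and we find it by checking every copy. This proves (b). $\square$
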